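# Protecting the Protected Group: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who requires a bank to equalize the welfare of two groups has to guess the borrowers' utilities. Ben-Porat, Sandomirskiy, and Tennenholtz showed that a wrong guess cannot harm the disadvantaged group, provided that it identifies this group correctly. Their proof first characterizes all revenue-maximizing fair classifiers through concave value functions and Lagrange multipliers. We prove the theorem in full generality with a single convex combination of two explicit classifiers. The same argument handles several groups and approximate equality of welfare.

## 1 Introduction

Consider a bank that must give two groups of borrowers the same welfare. The bank cares only about revenue, so it complies in whichever way is cheapest. Nothing in the requirement asks it to lend more to the group that was behind, and even rejecting every application would satisfy it. Moreover, the requirement is written in terms of the utilities that the regulator *assumes*, which may be far from the *underlying* utilities of the borrowers. One might therefore expect the disadvantaged group to lose from the regulation.

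Ben-Porat, Sandomirskiy, and Tennenholtz (2021), henceforth BST, found a mild condition that rules this out. Their main theorem (Theorem 4 in the arXiv version) says that if the assumed and underlying utilities single out the same group as disadvantaged, then that group's underlying welfare does not decrease.

### 1.1 Our contribution

We prove the theorem without solving the bank's optimization problem. The proof rests on one observation.

> *If a fair classifier rejects profitable borrowers of the disadvantaged group, approve them. If this puts the group ahead, move toward the unconstrained optimum, where the group is behind, until equality returns. The first step raises revenue and the second cannot lower it.*

By comparison, BST introduce the maximal revenue of each group as a function of its welfare level and prove that these functions are concave and continuous. They use super-gradients to represent every optimal classifier as a threshold rule. They then locate the optimal welfare level relative to the maxima of the two functions, and infer the sign of a threshold.

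Our proof needs none of these steps. It uses only the linearity and monotonicity of expectation, and it treats ties, atoms, and boundary cases in the same way as everything else. It applies even when no finite Lagrange multiplier exists (Example 5).

### 1.2 Related Work on Optimal Fair Classifiers

The usual route to such comparisons is to describe the optimum first. Corbett-Davies et al. (2017) show that threshold rules are optimal under several parity constraints. For one of these constraints, they improve a given rule and then readjust it to restore parity, a pattern that our proof shares. Liu et al. (2018) compare constrained and unconstrained lending by reducing threshold policies to selection rates. Zeng et al. (2024) derive optimal classifiers under linear disparity constraints from the generalized Neyman–Pearson lemma. That approach avoids value functions, but it still requires a multiplier and a randomization on ties that together meet the constraint. The preprint *Fairness May Backfire* (2026) also concludes, as we recall it, that attribute-aware fair classifiers weakly help the disadvantaged group; we have not examined its proofs.

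The argument closest in spirit to ours is due to Mozannar, Ohannessian, and Srebro (2018, Proposition 1). For Demographic Parity with two observable qualification levels, they show directly that the optimal policy accepts every qualified member of the disadvantaged group. They work with the four acceptance probabilities of that model, whereas we allow arbitrary attributes and utilities.

The model and the theorem are due to BST. So is the idea of deducing the theorem from a guarantee for individual borrowers, which is part of their Lemma 5. Moving along a segment toward an unconstrained optimum is a standard device in convex optimization. Our contribution is to combine that device with the approval step above, which yields the individual guarantee directly.

### 1.3 Paper structure

Section 2 recalls the model, and Section 3 proves the theorem. Section 4 extends the argument to several groups and approximate equality. The appendix shows that optimal classifiers exist and that the sign assumptions on utilities are needed.

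## 2 Model

We use the model of BST. All functions are measurable, and we omit the arguments $(X,A)$ inside expectations.

**Borrowers.** A random borrower has an attribute $X$ in an arbitrary measurable space $\mathcal X$, a group label $A\in\{0,1\}$, and an unobserved repayment indicator $Y\in\{0,1\}$. Both groups have positive probability. A loan gives the borrower the underlying utility $v(X,A,Y)$, and a rejection gives zero. The utility is integrable, and

$$\overline v(x,a):=\mathbb E[v(X,A,Y)\mid X=x,\,A=a]\ge 0 .$$

**The bank.** A *classifier* $c:\mathcal X\times\{0,1\}\to[0,1]$ specifies the probability of approving a loan. The bank gains $\alpha_+(X)$ from a repaid loan and loses $\alpha_-(X)$ from a default, where $\alpha_\pm$ are positive and bounded. Its revenue is $R(c)=\mathbb E[rc]$, where

$$r(x,a):=\mathbb E[\alpha_+(X)Y-\alpha_-(X)(1-Y)\mid X=x,\,A=a].$$

**The regulator.** The *welfare* of the group $\{A=a\}$ under $c$ is

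$$W_{v,c}(a)=\mathbb E[v(X,A,Y)\,c\mid A=a]=\mathbb E[\overline v\,c\mid A=a].$$

In place of $v$, the regulator uses an assumed utility $u$, which is also integrable and satisfies $\overline u\ge0$. (BST state non-negativity for $v$ and use it for both utilities; see Appendix B.) A classifier is *$u$-Welfare-Equalizing*, or $u$-WE, if $W_{u,c}(0)=W_{u,c}(1)$. We write $\mathrm{WE}(u)$ for the set of these classifiers.

### 2.1 Bank-optimal classifiers

Without regulation, the bank uses $c^*_{\rm unc}=\mathbf 1\{r>0\}$. Indeed, every classifier $c$ satisfies

$$rc\le r\,c^*_{\rm unc}\ \text{ pointwise},\qquad\text{and hence}\qquad R(c)\le R(c^*_{\rm unc}). \tag{1}$$

The group $\{A=a\}$ is *$u$-disadvantaged* if $W_{u,c^*_{\rm unc}}(a)<W_{u,c^*_{\rm unc}}(1-a)$, and likewise for $v$.

Under regulation, the bank uses a *bank-optimal $u$-WE classifier*, that is, a maximizer of $R$ over $\mathrm{WE}(u)$. Our proof applies to every maximizer. For completeness, Appendix A shows that there is at least one.

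## 3 Helping the Disadvantaged Group under a Mismatch

**Theorem 1 (BST).** *Let $c^*$ be any bank-optimal $u$-WE classifier. If the group $\{A=a\}$ is both $u$-disadvantaged and $v$-disadvantaged, then*

$$W_{v,c^*_{\rm unc}}(a)\le W_{v,c^*}(a).$$

Let $S=\{(x,a):r(x,a)>0\}$ be the set of profitable borrowers in this group. The next lemma says that any revenue that a fair classifier forgoes on $S$ can be recovered without giving up fairness.

**Lemma 2 (Approve and mix).** *Suppose that $\{A=a\}$ is $u$-disadvantaged. For every $c\in\mathrm{WE}(u)$ there is $c'\in\mathrm{WE}(u)$ such that*

$$R(c')\ge R(c)+\mathbb E[r(1-c)\mathbf 1_S]. \tag{2}$$

**Proof of Lemma 2.** Let $c^+$ equal $1$ on $S$ and agree with $c$ elsewhere. Then $R(c^+)$ is the right-hand side of (2).

The welfare gap $\Delta(f)=W_{u,f}(a)-W_{u,f}(1-a)$ is linear in the classifier $f$. Passing from $c$ to $c^+$ only adds loans in the group $\{A=a\}$, and $\overline u\ge 0$. Therefore

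$$\Delta(c^+)\ \ge\ \Delta(c)=0\ >\ \Delta(c^*_{\rm unc}).$$

Hence some convex combination $c'$ of $c^+$ and $c^*_{\rm unc}$ has $\Delta(c')=0$, that is, $c'\in\mathrm{WE}(u)$. Since $R$ is linear and $R(c^*_{\rm unc})\ge R(c^+)$ by (1), we have $R(c')\ge R(c^+)$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to $c=c^*$. Optimality gives $R(c')\le R(c^*)$, so $\mathbb E[r(1-c^*)\mathbf 1_S]\le0$. Since $r>0$ on $S$ and $c^*\le 1$, it follows that $c^*=1$ almost surely on $S$. On the rest of the group, $c^*_{\rm unc}=0$. Thus

$$c^*_{\rm unc}\le c^*\quad\text{almost surely on }\{A=a\}. \tag{3}$$

Multiply (3) by $\overline v\ge0$ and take the expectation conditional on $A=a$. ∎

Inequality (3) is the individual guarantee of BST. The qualifier "almost surely" is unavoidable, because changing $c^*$ on a null set preserves optimality. As in their proof, the hypothesis that the group is $v$-disadvantaged serves only to ensure that the protected group is the one that is actually behind.

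## 4 Several Groups and Approximate Equality

BST remark that their results extend to non-binary sensitive attributes. Our argument does too, if each group is mixed separately, and it allows a tolerance at no extra cost.

Let $A$ take finitely many values, each with positive probability. For $\delta\ge0$, let $\mathrm{WE}_\delta(u)$ be the set of classifiers under which the $u$-welfare levels of any two groups differ by at most $\delta$.

**Proposition 3.** *Suppose that $a$ minimizes $W_{u,c^*_{\rm unc}}(\cdot)$, possibly with ties. Then every maximizer $c^*$ of $R$ over $\mathrm{WE}_\delta(u)$ satisfies (3). Consequently, $W_{v,c^*_{\rm unc}}(a)\le W_{v,c^*}(a)$.*

**Proof of Proposition 3.** Take $c\in\mathrm{WE}_\delta(u)$ and define $S$ and $c^+$ as before. For each group $b$, put

$$w_b=W_{u,c}(b),\qquad m_b=W_{u,c^*_{\rm unc}}(b),\qquad w'_b=\max\{w_b,m_a\}.$$

The map $w\mapsto\max\{w,m_a\}$ does not increase distances, so any two of the targets $w'_b$ differ by at most $\delta$. Each target $w'_b$ also lies between $W_{u,c^+}(b)$ and $m_b$:

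- On group $a$ we have $c^+=\max\{c,c^*_{\rm unc}\}$, so $m_a\le w'_a\le W_{u,c^+}(a)$.
- For $b\ne a$ we have $W_{u,c^+}(b)=w_b$, and either $w'_b=w_b$ or $w_b<w'_b=m_a\le m_b$.

On each group $b$, let $c'$ be a convex combination of $c^+$ and $c^*_{\rm unc}$ with welfare $w'_b$. Then $c'\in\mathrm{WE}_\delta(u)$, and $rc'\ge rc^+$ pointwise by (1). This gives (2), and we conclude as in the proof of Theorem 1. ∎

## 5 Conclusions

The protection of the disadvantaged group comes from two features of the model. The bank can add loans in one group without changing its decisions in the other, and it can randomize between classifiers. The threshold structure remains useful for computing optimal classifiers, but the welfare guarantee does not depend on it. Lemma 2 also applies to a bank that optimizes imperfectly: a fair classifier within $\varepsilon$ of the optimal revenue forgoes at most $\varepsilon$ of revenue on the profitable members of the disadvantaged group.

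## Appendix A. Existence of a Bank-Optimal Classifier

This section is not used in the proofs above; it shows that their statements are not vacuous. BST obtain existence from the Banach–Alaoglu theorem. The textbook parallelogram argument for convex sets in a Hilbert space is also enough.

**Proposition 4.** *For every $\delta\ge0$, the revenue $R$ attains its maximum on $\mathrm{WE}_\delta(u)$. In particular, it does so on $\mathrm{WE}(u)$.*

**Proof of Proposition 4.** The feasible set is convex and contains $0$. The supremum $R^*$ of $R$ over it is finite because $r$ is bounded. The sets

$$C_n=\{c\in\mathrm{WE}_\delta(u):R(c)\ge R^*-1/n\}$$

are non-empty, convex, and decreasing. Hence the numbers $q_n=\inf_{c\in C_n}\mathbb E[c^2]$ increase to a limit $q\le1$.

Choose $c_n\in C_n$ with $\mathbb E[c_n^2]\le q_n+1/n$. For $k\ge n$, the midpoint of $c_n$ and $c_k$ lies in $C_n$, so

$$\mathbb E[(c_n-c_k)^2]=2\,\mathbb E[c_n^2]+2\,\mathbb E[c_k^2]-4\,\mathbb E\Big[\Big(\frac{c_n+c_k}{2}\Big)^2\Big]\le 2(q-q_n)+\frac4n .$$

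Thus $(c_n)$ is Cauchy in $L^2$ and has a subsequence that converges almost surely. The pointwise upper limit $c^*$ of this subsequence is a classifier. Since $r$ and $\overline u$ are integrable, dominated convergence gives $c^*\in\mathrm{WE}_\delta(u)$ and $R(c^*)=R^*$. ∎

## Appendix B. Examples on Multipliers and Signs

In both examples there are two groups of equal size. The first shows that Theorem 1 covers boundary cases in which a threshold representation with finite multipliers is unavailable.

**Example 5 (No finite multiplier).** Let $X$ be uniform on $(0,1]$ and independent of $A$. Let $Y\equiv1$ and $\alpha_\pm\equiv1$, so that $r\equiv1$ and $c^*_{\rm unc}\equiv1$. Take $u(x,a,y)=ax$ and $v(x,a,y)=1+a$. The group $\{A=0\}$ is disadvantaged under both utilities, so Theorem 1 applies.

The $u$-welfare of this group is always zero. Hence every $u$-WE classifier rejects almost everyone in $\{A=1\}$. A threshold rule with multiplier $\lambda\in\mathbb R$ would approve everyone in $\{A=1\}$ with $r>\lambda\overline u$, that is, with $1>\lambda x$. These borrowers have positive probability for every $\lambda$, so no such rule is feasible.

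A concluding remark of BST suggests that their statements survive when utilities have negative expectations. For Theorem 1, neither sign assumption can simply be dropped.

**Example 6 (Negative utilities).** Let $\mathcal X$ be a single point. In both cases below, $\{A=0\}$ is disadvantaged under both $u$ and $v$.

- *Negative assumed utility.* Let $Y\equiv1$, $\alpha_\pm\equiv1$, $u=2a-1$, and $v=1+a$. Then $c^*_{\rm unc}\equiv1$. The constraint reads $-c(0)=c(1)$, which forces $c^*\equiv0$. The $v$-welfare of $\{A=0\}$ falls from $1$ to $0$.
- *Negative underlying utility.* Let $Y=A$, $\alpha_+=2$, $\alpha_-=1$, $u\equiv1$, and $v=2a-1$. Then $c^*_{\rm unc}(a)=a$. The fair classifiers are the constants $t\in[0,1]$, with revenue $t/2$, so $c^*\equiv1$. The $v$-welfare of $\{A=0\}$ falls from $0$ to $-1$.
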